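\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Choosing the Bandwidth of a Graph Laplacian by Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian eigenmaps and diffusion maps estimate the eigenfunctions of a weighted Laplacian on an unknown manifold. Their accuracy depends on a bandwidth, and choosing it from the data with a guarantee for the eigenvectors has been an open problem. We show that it suffices to minimize a trace computed from the gradients of the embedding at held-out points. For diffusion maps with the Fokker--Planck normalization, the selected embedding satisfies an oracle inequality with leading constant arbitrarily close to one, in a loss equivalent to the squared $H^1$ error. With $T$ candidates and $m$ held-out points the remainder has order $(\log T)/m$, which is optimal for selection among general embeddings. The rule uses no knowledge of the manifold, its dimension $d$ or the density. For densities of smoothness $s\in(1,2]$ it attains the minimax rate $n^{-2s/(2s+d)}$ with no logarithmic factor. For every other normalization and $s>2$, a reweighted rule satisfies the oracle inequality with remainder $o(n^{-4/(d+4)})$.
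\end{abstract}

\section{Introduction}

A spectral embedding maps each data point to its coordinates in the first few eigenvectors of a graph Laplacian. Laplacian eigenmaps \citep{bn} and diffusion maps \citep{cl} are the best known examples. When the data lie on a manifold, these eigenvectors estimate eigenfunctions of a weighted Laplace--Beltrami operator. The graph depends on a bandwidth $h$, which trades bias against variance. Theory prescribes a power of the sample size for $h$. The exponent depends on the intrinsic dimension and on the smoothness of the density, and the constant depends on the geometry, so the prescription cannot be followed in practice.

In regression such a choice is made by cross-validation. For an embedding there are no responses to predict, and \citet{pm} observed that this leaves no context in which to apply cross-validation. Eigenfunctions do minimize a Dirichlet energy, but two difficulties stand in the way of using it as a score. First, the usual estimate of this energy is itself a graph Laplacian, and needs a bandwidth of its own. Second, good candidates can differ in energy by much less than the standard error of an average.

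We address the first difficulty by differentiating the out-of-sample extension of each candidate in the \emph{ambient} space. This needs no second graph and no tangent spaces. Derivatives normal to the manifold can only increase the score, so the eigenfunctions remain its minimizers. For the second, we show that most of the noise in the score is common to all good candidates and cancels in comparisons. Our results are as follows.

\medskip
\noindent 1. \textbf{Oracle inequalities} with leading constant $1+\varepsilon$:
\begin{enumerate}[(a)]
\item for any finite family of embeddings satisfying a regularity condition (Theorem~\ref{thm:general});
\item for the bandwidth of diffusion maps, where we prove that the condition holds (Theorem~\ref{thm:graph} and Corollaries~\ref{cor:alpha} and~\ref{cor:tangent}).
\end{enumerate}
\noindent 2. \textbf{Optimality}:
\begin{enumerate}[(a)]
\item the remainder in the general oracle inequality has the best possible order (Theorem~\ref{thm:lower});
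\item the cross-validated diffusion map is minimax rate optimal, adaptively in the dimension and the smoothness (Theorem~\ref{thm:rate} and Corollary~\ref{cor:adapt}).
\end{enumerate}

\subsection{Related Work}

\textbf{Bandwidth selection:} The closest result is by \citet{cgm}, who prove an oracle inequality for a Lepski-type rule. Their target is the Laplacian applied to one given function, so the result does not cover eigenvectors. Practical rules use the growth of the kernel sum \citep{csss,bh}, the distortion of the induced metric \citep{pm}, or the spectrum under high-dimensional noise \citep{dw}. \citet{sbp} tune Laplacian eigenmaps adaptively for regression, where responses are available. We know of no earlier rule that is proved to compete with the best bandwidth for the eigenvectors themselves.

\textbf{Rates for a given bandwidth:} Spectral convergence rates appear in \citet{cg}, \citet{cw} and \citet{av}, among others. The best result in $H^1$ is due to \citet{glv}. For densities with two derivatives they prove a minimax lower bound of order $n^{-4/(d+4)}$ for the squared error. They show that a graph Laplacian attains it up to logarithms, under slightly stronger regularity and with a bandwidth prescribed in terms of $d$. Their operator is normalized differently from ours. Like them, we bound a residual in a dual energy norm. The smoothness of the Gaussian kernel allows a short argument that loses no logarithm and needs no extra regularity. \citet{cd} find the minimax $L^q$ rates on a known manifold, using plug-in estimators.

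\textbf{Trace criteria:} \citet{mp} cross-validate a generalized Rayleigh quotient to select Markov models from time series. \citet{fysw} tune clustering algorithms by a trace whose deficit controls the distance between two projections. Lemma~\ref{lem:curv} applies that device to a Dirichlet form, and is also an analogue of the curvature lemma of \citet{vl}. Averages of ambient gradients are used to \emph{fit} eigenfunctions by \citet{pb}. Deriving fast hold-out rates from a variance bound is standard \citep{massart}.

\medskip
Section~\ref{sec:prelim} defines the model and the loss. Section~\ref{sec:known} gives the rule and the main theorems. Section~\ref{sec:unknown} treats the other normalizations and the intrinsic loss, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Notations}

Let $M\subset\R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Its volume measure is $dx$, and $B(x,t)=\{y\in M:|x-y|\le t\}$. We write $\nabla$ for the gradient in $\R^D$ and $\nabla_M$ for its tangential part. For $F$ with values in $\R^r$, $\nabla F$ is the $r\times D$ Jacobian. Euclidean and Frobenius norms are both written $|\cdot|$.

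Constants $c,C>0$ may change from line to line. They depend only on $M$ and on the parameters $r,s,\Gamma$ introduced below, and so does the meaning of ``$n$ large''. The symbols $O_P$ and $o_P$ are uniform over the class of densities in question.

\subsection{Problem setup and motivation}

We observe independent training points $X_1,\dots,X_n$ and validation points $Y_1,\dots,Y_m$ from $\mu=\rho\,dx$. None of $M$, $d$ and $\rho$ is known.

\textbf{Weighted Laplacian:} Fix a normalization $\alpha\in[0,1]$ and an integer $r\ge2$. Put
\[
\sigma=\rho^{1-\alpha},\qquad \nu=\sigma^2dx,\qquad \omega=\frac{d\nu}{d\mu}=\rho^{1-2\alpha},\qquad \cL f=-\sigma^{-2}\dv(\sigma^2\nabla_Mf).
\]
The values $\alpha=0,\frac12,1$ give the random walk, Fokker--Planck and Laplace--Beltrami normalizations. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and $\|F\|_1^2=\|F\|^2+\|\nabla F\|^2$. The operator $\cL$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. We extend these to a neighborhood of $M$ so that they are constant in normal directions. The target is the span $V$ of the coordinates of $\Phi=(\phi_1,\dots,\phi_r)^T$. For $s>1$ we consider the class of densities
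\[
\cP_s=\{\rho:\ \rho\ge1/\Gamma,\quad \|\rho\|_{C^s(M)}\le\Gamma,\quad \lambda_{r+1}-\lambda_r\ge1/\Gamma\}.
\]
On this class $\lambda_k$ is comparable to the $k$th Laplace--Beltrami eigenvalue, by the min-max principle. Schauder estimates give $\|\phi_k\|_{C^2}\le C_k$.

\textbf{Diffusion maps:} Let $K_h(x,y)=\exp(-|x-y|^2/2h^2)$ and $Q_h(x)=\sum_jK_h(x,X_j)$. For $x\in\R^D$ and $v\in\R^n$ define
\[
p_j(x)=\frac{K_h(x,X_j)Q_h(X_j)^{-\alpha}}{\sum_lK_h(x,X_l)Q_h(X_l)^{-\alpha}},\qquad P_hv(x)=\sum_jp_j(x)v_j .
\]
Let $u_1,\dots,u_r$ be linearly independent eigenvectors for the $r$ largest eigenvalues of the reversible Markov matrix $(p_j(X_i))_{ij}$. The diffusion map with its Nystr\"om extension is $F_h=(P_hu_1,\dots,P_hu_r)^T$. The scaling of its coordinates will not matter. Its gradient is explicit:
\begin{equation}\label{eq:grad}
\nabla P_hv(x)=h^{-2}\sum_jp_j(x)\,(v_j-P_hv(x))\,X_j .
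\end{equation}

\textbf{Excess trace:} An \emph{embedding} is a $C^1$ map $F$ from a neighborhood of $M$ to $\R^r$ whose coordinates are linearly independent on $M$. Define
\[
A_F=\int\nabla F\,\nabla F^Td\nu,\qquad B_F=\int FF^Td\nu,\qquad \cE(F)=\tr(B_F^{-1}A_F)-\sum_{k\le r}\lambda_k .
\]
This loss depends only on the span of the coordinates. We may therefore \emph{whiten} $F$, that is, change coordinates linearly so that $B_F=I$. The intrinsic loss $\cE_M\le\cE$ is defined in the same way with $\nabla_M$ in place of $\nabla$.

\begin{lemma}\label{lem:curv}
Let $\rho\in\cP_s$ and let $F$ be a whitened embedding. Then
\[
c\min_{O^TO=I}\|OF-\Phi\|_1^2\ \le\ \cE(F)\ \le\ \min_{G\in\R^{r\times r}}\|\nabla(F-G\Phi)\|^2 .
\]
The same holds for $\cE_M$ if $\nabla_M$ replaces $\nabla$ throughout.
\end{lemma}

Thus $\cE$ is equivalent to the squared error in the eigenfunctions and their gradients, up to a rotation within $V$.

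\section{Bandwidth selection with known weights}\label{sec:known}

The matrices $A_F$ and $B_F$ are expectations under $\mu$ with weight $\omega$. In this section $\omega$ is known. The main example is $\alpha=\frac12$, where $\omega\equiv1$. Algorithm~\ref{alg} replaces the two expectations by validation averages.

\begin{algorithm}[h]
\textbf{Input:} embeddings $F_1,\dots,F_T$, validation points $Y_1,\dots,Y_m$, weights $w_1,\dots,w_m\ge0$\;
\For{$F\in\{F_1,\dots,F_T\}$}{
$\hat A_F=\frac1m\sum_iw_i\nabla F(Y_i)\nabla F(Y_i)^T$ and $\hat B_F=\frac1m\sum_iw_iF(Y_i)F(Y_i)^T$\;
$\hat\cT(F)=\tr(\hat B_F^{-1}\hat A_F)$, or $+\infty$ if $\hat B_F$ is singular\;}
\textbf{Output:} an index $\hat t$ that minimizes $\hat\cT(F_t)$.
\caption{Selection by held-out trace.}\label{alg}
\end{algorithm}

Some condition on the candidates is needed. A nearly piecewise constant map can have zero gradient at every validation point and yet have a large loss. For $L\ge1$ and $K\ge0$, call $F$ \emph{$(L,K)$-regular} if, after whitening,
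\[
\sup_M|F|^2\le L+K\min\{\cE(F),1\},\qquad \sup_M|\nabla F|^2\le L+K\cE(F).
\]
This allows steep gradients in candidates that have a large loss.

\begin{theorem}\label{thm:general}
Let $\rho\in\cP_s$ and $w_i=\omega(Y_i)$. Let $F_1,\dots,F_T$ be $(L,K)$-regular embeddings that are independent of the validation points. Let $\varepsilon,\delta\in(0,1]$ and $\ell=\log(2T/\delta)$. If $(L+K)\ell/m\le c\varepsilon^2$, then with probability at least $1-\delta$,
\[
\cE(F_{\hat t})\le(1+\varepsilon)\min_t\cE(F_t)+\frac{CL\ell}{\varepsilon m}.
\]
\end{theorem}

Each score fluctuates on the scale $m^{-1/2}$, but the remainder has order $m^{-1}$. The parameter $K$ may be almost as large as $m$ and does not enter the remainder. This is what allows strongly undersmoothed graphs among the candidates.

\subsection{Bandwidth selection for diffusion maps}\label{sec:dm}

From now on $n/\log n\le m\le n$ whenever we discuss diffusion maps. Fix any deterministic grid of $T\le n$ bandwidths that contains $\{2^{-j}:0\le j\le\log_2n\}$. Let $N(h)=\frac1n\sum_iQ_h(X_i)$ be the average degree of the graph. We discard only the extreme bandwidths, and keep
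\[
\cH=\{h\text{ in the grid}:\ n^{1/(D+2)}\le N(h)\le n/\log n\}.
\]
Let $\hat h$ be the output of Algorithm~\ref{alg} on $(F_h)_{h\in\cH}$.

\begin{theorem}\label{thm:graph}
Let $\alpha=\frac12$, $w_i=1$ and $\rho\in\cP_s$. Let $n$ be large, $\varepsilon\in[1/\log n,1]$ and $\delta\in[1/n,1]$. With probability at least $1-2\delta$, the set $\cH$ is nonempty and
\[
\cE(F_{\hat h})\le(1+\varepsilon)\min_{h\in\cH}\cE(F_h)+\frac{C\log(2T/\delta)}{\varepsilon m}.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The minimum is taken over the losses realized on the given training sample. Taking $m=\lceil n/\log n\rceil$ holds out a vanishing fraction of the data.
\item If the best loss is of larger order than $(\log T)/m$, the ratio of the selected loss to the best loss tends to one in probability. If the best loss is $O_P((\log T)/m)$, so is the selected loss.
\end{enumerate}
\end{remark}

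\subsection{Adaptive minimax estimation}

To turn the oracle inequality into a rate we need the loss at a given bandwidth.

\begin{theorem}\label{thm:rate}
Let $\alpha\in[0,1]$, $s\in(1,2]$ and $\rho\in\cP_s$. For a deterministic sequence $h\to0$ with $nh^d\ge\log^3n$,
\[
\cE(F_h)=O_P\Big(h^{2s}+\frac1{nh^d}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Applied to a true eigenfunction, the graph Laplacian has an error of order $\zeta/h$, where $\zeta=h^s+(nh^d)^{-1/2}$. We test this error against a vector $v$ of unit energy, and write $v=(v-P_hv)+P_hv$. The first part has norm $O(h)$, so it contributes $O_P(\zeta)$. The second part is smooth at scale $h$. Sampling errors against all such functions are controlled at once by a second moment in a dual Sobolev space, so no union bound is needed. The full proof is in Appendix~\ref{app:rate}.
\end{proof}

One construction gives lower bounds for both selection and estimation.

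\begin{theorem}\label{thm:lower}
Let $\alpha=\frac12$ and $s\in(1,2]$. Suppose that some smooth density $\rho_0$ satisfies the three constraints of $\cP_s$ strictly. There are $c,T_0>0$, depending also on $\rho_0$, with the following property. Whenever $T_0\le T\le\exp(n^{d/(2s+d)})$, there are $\rho_1,\dots,\rho_T\in\cP_s$ such that every embedding $\hat F$ computed from $n$ observations satisfies
\[
\max_t\ \mathbb P_{\rho_t}\Big(\cE_M(\hat F)\ge\frac{c\log T}{n}\Big)\ge\frac12 .
\]
This holds even if $M$ and $\rho_1,\dots,\rho_T$ are known.
\end{theorem}

\begin{cor}\label{cor:adapt}
Let $\alpha=\frac12$ and $w_i=1$. For every $M$, $\Gamma$ and $s\in(1,2]$,
\[
\cE(F_{\hat h})=O_P\big(n^{-2s/(2s+d)}\big)\quad\text{uniformly over }\cP_s .
\]
Under the assumption of Theorem~\ref{thm:lower}, this is the minimax rate for both $\cE$ and $\cE_M$.
\end{cor}

\begin{remark}
Apply Theorem~\ref{thm:lower} with sample size $m$, and take as candidates the maps $\Phi$ of $\rho_1,\dots,\rho_T$. They are $(C,0)$-regular, and one of them has zero loss. So no selection rule can improve the order $(\log T)/m$ in Theorem~\ref{thm:general}.
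\end{remark}

\section{Bandwidth selection with estimated weights and tangent spaces}\label{sec:unknown}

For $\alpha\ne\frac12$ the weight $\omega$ must be estimated. The score does not change when all weights are multiplied by the same number, so the relevant error is
\[
\eta=\inf_{z>0}\max_i|zw_i-\omega(Y_i)| .
\]
It enters the oracle inequality only through its square.

\begin{theorem}\label{thm:weights}
In the setting of Theorem~\ref{thm:general}, the following holds with probability at least $1-\delta$. For all weights with $\eta^2\le c\varepsilon^2$, which may depend on all the data,
\[
\cE(F_{\hat t})\le(1+\varepsilon)\min_t\cE(F_t)+\frac C\varepsilon\Big(\frac{L\ell}m+\eta^2\Big).
\]
\end{theorem}

\subsection{Bandwidth selection for every normalization}

Let $b$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $b^4N(b)\ge\log^{10}n$, or $b=1$ if there is none. We use the weights
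\begin{equation}\label{eq:w}
w_i=\big(Q_b(Y_i)^2/Q_{\sqrt2b}(Y_i)\big)^{1-2\alpha}.
\end{equation}
The ratio cancels the leading bias of the density estimate, including the part due to curvature. It does not involve $d$.

\begin{cor}\label{cor:alpha}
Let $\alpha\in[0,1]$ and $\rho\in\cP_s$ with $s>2$. With the weights \eqref{eq:w},
\[
\cE(F_{\hat h})\le(1+o(1))\min_{h\in\cH}\cE(F_h)+o_P\big(n^{-4/(d+4)}\big)=O_P\big(n^{-4/(d+4)}\big).
\]
\end{cor}

\subsection{Bandwidth selection for the intrinsic loss}

The loss $\cE$ charges an embedding for its sensitivity to perturbations off the manifold. To optimize $\cE_M$ instead, replace $\nabla F(Y_i)$ in Algorithm~\ref{alg} by $\nabla F(Y_i)\hat\Pi_i$. Here $\hat\Pi_i$ is an orthogonal projection that estimates the projection $\Pi_i$ onto the tangent space at $Y_i$. It may depend on all the data.

\begin{cor}\label{cor:tangent}
With this modification, Theorem~\ref{thm:graph} holds for $\cE_M$, with the additional term $C\max_i\|\hat\Pi_i-\Pi_i\|_{\mathrm{op}}$ on the right.
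\end{cor}

On a smooth manifold of known dimension, local polynomial fits of high degree make the additional term smaller than any prescribed power of $1/n$ \citep{al}.

\section{Discussion}\label{sec:disc}

A spectral embedding can be validated without labels and without estimating the manifold. The held-out trace competes with the best bandwidth and gives an adaptive minimax estimator. Theorem~\ref{thm:general} does not depend on how the candidates were built, so it also applies to kernel or neural embeddings that are regular.

The results have limits. Our loss includes first derivatives. It bounds the $L^2$ error, but the minimax $L^2$ rate is faster \citep{cd}, and we do not claim that $\hat h$ is the best bandwidth for $L^2$. For $\alpha\ne\frac12$ the remainder is larger and we assume more than two derivatives of the density. Manifolds with boundary and data with noise off the manifold are not treated.

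\appendix
\section*{Appendix}

Appendix~\ref{app:A} proves the results of Sections~\ref{sec:prelim} and~\ref{sec:known}, together with Theorem~\ref{thm:weights}. Appendix~\ref{app:B} proves the corollaries of Section~\ref{sec:unknown}.

\section{Proofs of results in Sections~\ref{sec:prelim} and~\ref{sec:known}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:curv}}

By the polar decomposition we can rotate $F$ so that $S=\int F\Phi^Td\nu$ is symmetric and positive semidefinite. The coordinates of $R=F-S\Phi$ are orthogonal to $V$. Hence $S^2+\int RR^Td\nu=I$, which gives $0\preceq S\preceq I$ and $\tr(I-S^2)=\|R\|^2$.

Since $\nabla\phi_k$ is tangential, $\int\nabla R\,\nabla\phi_k\,d\nu=\lambda_k\int R\phi_k\,d\nu=0$ for $k\le r$. So $\|\nabla R\|\le\|\nabla(F-G\Phi)\|$ for every $G$. With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ we also get
\[
\cE(F)=\|\nabla R\|^2-\tr\big(\Lambda(I-S^2)\big).
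\]
The last trace lies between $0$ and $\lambda_r\|R\|^2$, and $\lambda_{r+1}\|R\|^2\le\|\nabla_MR\|^2\le\|\nabla R\|^2$. Therefore
\[
(1-\lambda_r/\lambda_{r+1})\|\nabla R\|^2\le\cE(F)\le\|\nabla R\|^2 .
\]
Finally $F-\Phi=R+(S-I)\Phi$ and $|S-I|^2\le\tr(I-S^2)=\|R\|^2$. Thus $\|F-\Phi\|_1^2\le C\|\nabla R\|^2\le C\cE(F)$. The proof for $\cE_M$ is identical. \qed

\subsection{Proof of Theorems~\ref{thm:general} and~\ref{thm:weights}}\label{app:general}

Theorem~\ref{thm:general} is the case $\eta=0$. Rescale the weights so that $|w_i-\omega(Y_i)|\le\eta$, and put
\[
\xi=L\ell/m+\eta^2,\qquad \kappa^2=(L+K)\ell/m+\eta^2,\qquad\text{so that}\quad \xi\le\kappa^2\le2c\varepsilon^2 .
\]
Fix a candidate $F$, and write $e=\cE(F)$ and $\bar e=\min\{e,1\}$. The score is invariant under linear changes of coordinates. By Lemma~\ref{lem:curv} we may thus assume that $B_F=I$ and that $H=F-\Phi$ satisfies $\|\nabla H\|^2\le Ce$ and $\|H\|^2\le C\bar e$. Note that $A_\Phi=\Lambda$, $B_\Phi=I$ and $e=\tr(A_F-\Lambda)$.

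Let $W=\nabla F\nabla F^T-\nabla\Phi\nabla\Phi^T$, so that $|W|\le(|\nabla F|+|\nabla\Phi|)|\nabla H|$. By regularity, the entries of $\omega W$ and the function $|\nabla H|^2$ are bounded by $C(L+Ke)$. Their second moments under $\mu$ are at most $C(L+Ke)e$. By Bernstein's inequality, their validation averages differ from their means by at most
\[
C\sqrt{(L+Ke)e\ell/m}+C(L+Ke)\ell/m\le C(\sqrt{\xi e}+\xi+\kappa e).
\]
We use Bernstein's inequality at most $Cr^2T$ times in this proof. All the resulting bounds hold together with probability $1-\delta$, on an event that does not involve the $w_i$.

In particular the validation average of $|\nabla H|^2$ is at most $C(e+\xi)$. Since $|W|\le C|\nabla H|+|\nabla H|^2$, replacing $\omega(Y_i)$ by $w_i$ changes the weighted average of $W$ by at most $C\eta(\sqrt{e+\xi}+e+\xi)$. This proves the first of the bounds
\begin{align*}
|\hat A_F-\hat A_\Phi-(A_F-\Lambda)|&\le C(\sqrt{\xi e}+\xi+\kappa e),\\
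|\hat B_F-\hat B_\Phi|&\le C(\sqrt{\xi\bar e}+\xi+\kappa\bar e),\\
|\hat A_\Phi-\Lambda|+|\hat B_\Phi-I|&\le C\sqrt\xi .
\end{align*}
The second follows in the same way, using $FF^T-\Phi\Phi^T$ in place of $W$. The third holds because $\Phi$ and $\nabla\Phi$ are bounded. We also have $|A_F-\Lambda|\le C(\sqrt e+e)$. For small $c$ it follows that $\hat B_F,\hat B_\Phi\succeq I/2$ and $|\hat A_F|\le C(1+e)$. Now write
\begin{align*}
\hat\cT(F)-\hat\cT(\Phi)-e={}&\tr\big((\hat B_F^{-1}-\hat B_\Phi^{-1})\hat A_F\big)+\tr\big(\hat B_\Phi^{-1}[\hat A_F-\hat A_\Phi-(A_F-\Lambda)]\big)\\
&+\tr\big((\hat B_\Phi^{-1}-I)(A_F-\Lambda)\big).
\end{align*}
Each term is at most $C(\sqrt{\xi e}+\xi+\kappa e)$ in absolute value. For the first term, consider $e\le1$ and $e>1$ separately and use $\sqrt\xi\le\kappa$. For small $c$, every candidate therefore satisfies
\begin{equation}\label{eq:dev}
|\hat\cT(F)-\hat\cT(\Phi)-\cE(F)|\le\tfrac\varepsilon3\,\cE(F)+C\xi/\varepsilon .
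\end{equation}
The term $\hat\cT(\Phi)$ is common to all candidates. Hence $(1-\frac\varepsilon3)\cE(F_{\hat t})\le(1+\frac\varepsilon3)\cE(F_t)+2C\xi/\varepsilon$ for every $t$, and the claim follows. \qed

\subsection{Estimates for the Nystr\"om extension}

Let $\mu_n$ be the empirical measure of the training points. Let $\Omega$ be the event that
\[
ct^d\le\mu_n(B(x,t))\le Ct^d\qquad\text{for all }x\in M\text{ and }(\log^2n/n)^{1/d}\le t\le1 .
\]
Chernoff's bound, applied to dyadic radii and a net of centers, gives $\mathbb P(\Omega)\ge1-1/n$ for large $n$. In this subsection we work on $\Omega$, with $n$ large, $h$ small and $nh^d\ge\log^3n$. Put
\[
k(x,y)=(2\pi h^2)^{-d/2}K_h(x,y),\qquad \tau_{xy}=\frac{|x-y|}h,\qquad q(x)=\int k(x,y)\,d\mu_n(y),\qquad a=q^{-\alpha}.
\]
Summing over shells of width $h$ shows that, for $x\in M$, $\mu'\in\{\mu,\mu_n\}$ and fixed $\beta\ge0$,
\begin{equation}\label{eq:shell}
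c\le\int k(x,y)e^{\beta\tau_{xy}}d\mu'(y)\le C_\beta,\qquad \int h^{-d}e^{-\tau_{xy}}d\mu'(y)\le C .
\end{equation}
In particular $q$ and $a$ are bounded above and below on $M$, and $p_j(x)$ is comparable to $k(x,X_j)/n$.

We identify vectors with functions on the training points, and write $P=P_h$. Define
\begin{align*}
\langle u,v\rangle_n&=\iint k(x,y)a(x)a(y)\,u(x)v(x)\,d\mu_n(x)d\mu_n(y),\\
\cD_n(u,v)&=h^{-2}\iint k(x,y)a(x)a(y)\,(u(x)-u(y))(v(x)-v(y))\,d\mu_n(x)d\mu_n(y),
\end{align*}
and $\|v\|_*^2=\|v\|_n^2+\cD_n(v,v)$. The norm $\|\cdot\|_n$ is comparable to that of $L^2(\mu_n)$. The Markov matrix $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_n$, and $\cD_n(u,v)=2h^{-2}\langle(I-P)u,v\rangle_n$. So $u_1,\dots,u_r$ belong to the smallest eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_r$ of $\cD_n$, and we may take them orthonormal. Since $0\preceq I-P\preceq2I$,
\begin{equation}\label{eq:rough}
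\|v-Pv\|_n\le h\|v\|_* .
\end{equation}
Let $\Var_x(v)$ be the variance of $v$ under the probability vector $p(x)$.

\begin{lemma}\label{lem:ext}
For all $v\in\R^n$, $x\in M$ and $l\ge1$:
\begin{enumerate}[(a)]
\item $|\nabla^lPv(x)|+|\nabla_M^lPv(x)|\le C_lh^{-l}\Var_x(v)^{1/2}$;
\item $\int\Var_x(v)\,dx\le Ch^2\cD_n(v,v)$;
\item $\|Pv\|_1\le C\|v\|_*$ and $\|v\|_n^2\le C\|Pv\|^2+Ch^2\|v\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $p(x)$ form an exponential family with parameter $x/h^2$ and statistic $X_j$. So each $l$th partial derivative of $Pv$ equals $h^{-2l}$ times a joint cumulant of $v$ and $l$ coordinates of $X$. This cumulant does not change if we center $v$ at its mean and $X$ at $x$. By \eqref{eq:shell}, the $i$th moment of $|X-x|$ is at most $C_ih^i$. Expand the cumulant in moments and apply Cauchy--Schwarz to the factor containing $v$. This proves the ambient bound. Covariant derivatives of order $l$ are bounded in terms of ambient derivatives of orders $1,\dots,l$.

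(b) Let $I(x)=\{i:X_i\in B(x,h)\}$, whose size is comparable to $nh^d$. Let $\bar v$ be the mean of $v$ over $I(x)$, and fix $j$. The function $z\mapsto|z-X_j|^2$ has bounded Hessian on $M$. Take a half of the geodesic ball of radius $h$ about $x$ on which the linear Taylor term of this function is nonpositive. For $z$ in this half ball, $k(x,X_j)\le Ck(z,X_j)$. The half ball contains a ball of radius $ch$, and hence a fixed fraction of the points indexed by $I(x)$. Averaging the inequality $(v_j-\bar v)^2\le2(v_j-v_i)^2+2(v_i-\bar v)^2$ over these points gives
\[
k(x,X_j)(v_j-\bar v)^2\le\frac C{nh^d}\sum_{i\in I(x)}\Big[k(X_i,X_j)(v_j-v_i)^2+k(x,X_j)(v_i-\bar v)^2\Big].
\]
Put $E_i=\frac1n\sum_jk(X_i,X_j)(v_j-v_i)^2$. Jensen's inequality gives $(v_i-\bar v)^2\le CE_i$ for $i\in I(x)$. Averaging the display over $j$ thus yields $\Var_x(v)\le C(nh^d)^{-1}\sum_{i\in I(x)}E_i$. The integral over $x$ is at most $Cn^{-1}\sum_iE_i\le Ch^2\cD_n(v,v)$.

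(c) The integral of $(Pv(x))^2+\Var_x(v)=\sum_jp_j(x)v_j^2$ over $M$ is comparable to $\|v\|_n^2$. Combine this with (a) and (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

\begin{lemma}\label{lem:reg}
Let $\alpha\in[0,1]$, $c_0=1/(D+2)$ and $n$ be large. On $\Omega$, the set $\cH$ is nonempty. For every $h\in\cH$, the map $F_h$ is a $(C,Cn^{1-c_0/2})$-regular embedding with $\cE(F_h)\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:shell}, whose proof applies whenever $\log^2n\le nh^d\le n$, the degree $N(h)$ is comparable to $nh^d$ in that range. So $\cH$ contains a dyadic value. Since $N$ is increasing, every $h\in\cH$ satisfies $cn^{c_0}\le nh^d\le Cn/\log n$, and Lemma~\ref{lem:ext} applies.

Testing $\cD_n$ on the span of $r$ fixed Lipschitz functions with disjoint supports gives $\hat\lambda_r\le C$. For $v$ in the span of $u_1,\dots,u_r$ we therefore have $\|v\|_*\le C\|v\|_n$. As $h$ is small, Lemma~\ref{lem:ext}(c) gives $\|v\|_n\le C\|Pv\|$ and $\|\nabla Pv\|\le C\|Pv\|$. Hence $F_h$ is an embedding and $\cE(F_h)\le C$.

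Whiten and rotate $F_h$ to obtain $F=\Phi+H$ with $\|H\|_1^2\le C\cE(F)$. Each coordinate of $F$ is $Pv$ for some $v$ with $\max_j|v_j|\le C\sqrt n$. Let $f$ be an entry of $F$ or of $\nabla F$, restricted to $M$. By Lemma~\ref{lem:ext}(a), $\|f\|_{C^J}\le C_J\sqrt n\,h^{-J-1}$ for every $J$. Approximate $f$ by its Taylor polynomial of degree $J-1$ in normal coordinates at $x$, and use the equivalence of norms on such polynomials. For small $t$ this gives
\[
|f(x)|^2\le C_J\Big(t^{-d}\int_{B(x,t)}f^2+t^{2J}\|f\|_{C^J}^2\Big).
\]
Take $t=hn^{-c_0/(2d)}$. Since $1/h\le Cn$, the second term is bounded for a large fixed $J$. The first is at most $C+Ct^{-d}\|H\|_1^2\le C+Cn^{1-c_0/2}\cE(F)$. As $\cE(F)\le C$, both regularity bounds follow.
\end{proof}

Condition on a training sample in $\Omega$. We have $(L+K)\ell/m\le Cn^{-c_0/2}\log^2n$, which is at most $c\varepsilon^2$ for large $n$. Theorem~\ref{thm:general} now gives Theorem~\ref{thm:graph}, with failure probability at most $\delta+1/n$. \qed

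\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Put $\zeta=h^s+(nh^d)^{-1/2}$ and $a_0=\rho^{-\alpha}$, so that $a_0\,d\mu=\sigma\,dx$. Deterministic bounds below are made on $\Omega$. We first collect three tools.

\textbf{Geodesic averages.} Let $Z$ be a standard Gaussian vector in the tangent space at $x$. Write $x_t=\exp_x(tZ)$ and $\dot f(t)=\frac d{dt}f(x_t)$. In normal coordinates $y=\exp_xz$, we have $|x-y|^2=|z|^2(1+O(|z|^2))$ and the volume density is $1+O(|z|^2)$. Near $x$, the measure $k(x,y)dy$ thus differs from the $N(0,h^2I)$ law by at most $Ch^2$ times the $N(0,4h^2I)$ law. The remaining region has exponentially small weight. Hence
\begin{equation}\label{eq:flat}
\Big|\int k(x,y)f(y)\,dy-\E f(x_h)\Big|\le C_\beta h^2\qquad\text{whenever }|f(y)|\le e^{\beta\tau_{xy}} .
\end{equation}
The geodesic flow preserves $|Z|$ and the measure $dx\otimes N(0,I)$. This is Liouville's theorem, used in a similar way by \citet{bik}. Let $\|\cdot\|_{TM}$ be the $L^2$ norm for this measure. For $\phi=\phi_j$ with $j$ fixed and $|t|\le1$,
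\begin{equation}\label{eq:mod}
\big\|(1+|Z|)(\ddot\phi(t)-\ddot\phi(0))\big\|_{TM}\le C_j|t|^{s-1}.
\end{equation}
Indeed, $\Delta\phi=-2\nabla_M\log\sigma\cdot\nabla_M\phi-\lambda_j\phi$. If $s<2$, Schauder estimates bound $\phi$ in $C^{s+1}$. If $s=2$, elliptic regularity bounds $\phi$ in $H^3$, and we integrate the third derivative along the flow and use invariance.

Let $U(t)$ be a product of at most two factors $\sigma(x_{\beta t})$, at most one factor $\dot\phi(\beta t)$ and at most one velocity $\dot x(\beta t)\in\R^D$. Each factor may have its own $\beta\in[-1,1]$. By \eqref{eq:mod} and $\sigma\in C^s$, we have $\|U'(t)-U'(-t)\|_{TM}\le C_j|t|^{s-1}$. Integrating over $t\in[0,h]$ gives
\begin{equation}\label{eq:sym}
\big\|\tfrac12(U(h)+U(-h))-U(0)\big\|_{TM}\le C_jh^s .
\end{equation}

\textbf{Sampling errors.} Let $f(x,y)$ be deterministic, with values in a Hilbert space that may depend on $x$. Suppose that its norm is at most $Ck(x,y)e^{C\tau_{xy}}$. Then
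\begin{equation}\label{eq:samp}
x\mapsto\Big\|\int f(x,y)\,d(\mu_n-\mu)(y)\Big\|\quad\text{is }O_P\big((nh^d)^{-1/2}\big)\text{ in }L^2(\mu)\text{ and in }L^2(\mu_n).
\end{equation}
For fixed $x$, the integral is an average of $n$ independent centered terms with second moment at most $Ch^{-d}$. At $x=X_i$ we condition on $X_i$ and note that its own term contributes at most $C/(nh^d)$. Markov's inequality then gives \eqref{eq:samp}. Since $\E\rho(x_h)=\rho(x)+O(h^s)$, and likewise for $\sigma$, we deduce from \eqref{eq:flat} that
\begin{equation}\label{eq:kde}
q-\rho\quad\text{and}\quad\int k(\cdot,y)a_0(y)\,d\mu_n(y)-\sigma\quad\text{are }O_P(\zeta)\text{ in }L^2(\mu_n).
\end{equation}

\textbf{Local Sobolev norms.} For $y\in M$ define a Hilbert norm on $H^{d+1}(M)$ by
\[
[g]_y^2=h^{-d}\int\Big(g^2+\sum_{l=1}^{d+1}h^{2l-2}|\nabla_M^lg|^2\Big)(z)\,e^{-\tau_{yz}}dz .
\]
The Sobolev inequality on a ball of radius $h$ gives $|g(x)|+|\nabla_Mg(x)|\le Ce^{\tau_{xy}/2}[g]_y$. Geodesic and Euclidean distances on $M$ are comparable, so integrating along a shortest geodesic gives
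\begin{equation}\label{eq:sob}
|g(x)|+|g(y)|+h^{-1}|g(x)-g(y)|\le Ce^{C\tau_{xy}}[g]_y .
\end{equation}
By \eqref{eq:shell} and Lemma~\ref{lem:ext}, for $\mu'\in\{\mu,\mu_n\}$,
\begin{equation}\label{eq:loc}
\int[Pv]_y^2\,d\mu'(y)\le C\|v\|_*^2 .
\end{equation}

The next lemma is the main step.

\begin{lemma}\label{lem:res}
Let $(\lambda,\phi)=(\lambda_j,\phi_j)$ with $j$ fixed. Uniformly over $v$ with $\|v\|_*\le1$,
\[
\cD_n(\phi,v)-\lambda\langle\phi,v\rangle_n=O_P(\zeta),\qquad \langle\phi,Pv\rangle_n-\int\phi\,Pv\,d\nu=O_P(\zeta).
\]
\end{lemma}

\begin{proof}
Put $g=Pv$. For a function $f$ and measures $\mu',\mu''$, define
\begin{align*}
\Psi_f(x,y)&=k(x,y)a_0(x)a_0(y)\big\{h^{-2}(\phi(x)-\phi(y))(f(x)-f(y))-\lambda\phi(x)f(x)\big\},\\
J(\mu',\mu'';f)&=\iint\Psi_f(x,y)\,d\mu'(x)\,d\mu''(y).
\end{align*}

\emph{Step 1: the weights.} We have $|a-a_0|\le C|q-\rho|$ and $|\phi(x)-\phi(y)|\le Ch\tau_{xy}$. Cauchy--Schwarz, \eqref{eq:shell} and \eqref{eq:kde} give
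\[
|\cD_n(\phi,v)-\lambda\langle\phi,v\rangle_n-J(\mu_n,\mu_n;v)|\le C\|q-\rho\|_{L^2(\mu_n)}\|v\|_*=O_P(\zeta).
\]

\emph{Step 2: the part $v-g$.} By symmetry of the kernel, $J(\mu_n,\mu_n;v-g)=\int a_0R\,(v-g)\,d\mu_n$, where
\[
R(x)=\int k(x,y)a_0(y)\big\{2h^{-2}(\phi(x)-\phi(y))-\lambda\phi(x)\big\}\,d\mu_n(y).
\]
The expression in braces is at most $Ce^{\tau_{xy}}/h$ in absolute value. By \eqref{eq:samp}, replacing $\mu_n$ by $\mu$ changes $R$ by $O_P(\zeta/h)$ in $L^2(\mu_n)$. By \eqref{eq:flat}, the resulting deterministic function is
\[
\E\big[\sigma(x_h)\{2h^{-2}(\phi(x)-\phi(x_h))-\lambda\phi(x)\}\big]+O(h).
\]
Expand $\sigma$ to first order and $\phi$ to second order, using \eqref{eq:mod} for the remainder. The main term is $-2\nabla_M\sigma\cdot\nabla_M\phi-\sigma\Delta\phi-\lambda\sigma\phi$, which is zero. The remainder is $O(h^{s-1})$ in $L^2(\mu)$, and hence $O_P(h^{s-1})$ in $L^2(\mu_n)$. So $R=O_P(\zeta/h)$ in $L^2(\mu_n)$, and \eqref{eq:rough} gives $J(\mu_n,\mu_n;v-g)=O_P(\zeta)$.

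\emph{Step 3: the sampling error for $g$.} Write
\[
J(\mu_n,\mu_n;g)-J(\mu,\mu;g)=J(\mu_n,\mu_n-\mu;g)+J(\mu_n-\mu,\mu;g).
\]
The map $f\mapsto\Psi_f(x,y)$ is a deterministic linear functional. By \eqref{eq:sob}, its dual norm with respect to either $[\cdot]_x$ or $[\cdot]_y$ is at most $Ck(x,y)e^{C\tau_{xy}}$. Apply \eqref{eq:samp} in the dual space of $[\cdot]_x$. It gives
\[
\Big|\int\Psi_f(x,y)\,d(\mu_n-\mu)(y)\Big|\le\Xi(x)\,[f]_x\qquad\text{for all $f$ at once},
\]
where $\Xi=O_P(\zeta)$ in $L^2(\mu_n)$. We may therefore take $f=g$, although $g$ depends on the data. By Cauchy--Schwarz and \eqref{eq:loc}, the first term on the right is $O_P(\zeta)$. The second is bounded in the same way, with $x$ and $y$ exchanged.

\emph{Step 4: the bias for $g$.} By \eqref{eq:flat}, \eqref{eq:sob} and \eqref{eq:loc}, up to an error $O(h^2)$ the quantity $J(\mu,\mu;g)$ equals
\[
\int_0^1\!\!\int_0^1\!\!\int\E\big[\sigma(x_0)\sigma(x_h)\dot\phi(\beta'h)\dot g(\beta h)\big]\,dx\,d\beta\,d\beta'-\lambda\int\sigma\phi g\;\E\sigma(x_h)\,dx .
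\]
The last integral is $\int\phi g\,d\nu+O(h^s)$. In the first, shift time by $-\beta h$ using the invariance of the flow. The integrand becomes $U(h)\dot g(0)$, where
\[
U(t)=\sigma(x_{-\beta t})\,\sigma(x_{(1-\beta)t})\,\dot\phi((\beta'-\beta)t).
\]
The substitution $Z\mapsto-Z$ turns $U(h)\dot g(0)$ into $U(-h)\dot g(0)$. By \eqref{eq:sym}, we may thus replace $U(h)$ by $U(0)$ at a cost $Ch^s\|\nabla g\|=O(h^s)$. What remains is
\[
\int\E[U(0)\dot g(0)]\,dx=\int\nabla_M\phi\cdot\nabla_Mg\,d\nu=\lambda\int\phi g\,d\nu .
\]
Hence $J(\mu,\mu;g)=O(h^s)$.

Together the four steps prove the first claim. For the second, replace the expression in braces in $\Psi_f$ by $\phi(x)f(x)$, and apply Steps 1, 3 and 4 to $g$. In Step 1 use $\|g\|_n\le\|v\|_n$.
\end{proof}

\begin{lemma}\label{lem:vec}
For each $i\le r$ there is $\psi_i\in V$ with $\|u_i-\psi_i\|_*=O_P(\zeta)$. Moreover $\int\psi_i\psi_j\,d\nu=\delta_{ij}+O_P(\zeta)$.
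\end{lemma}

\begin{proof}
For fixed $j$ and $l$, \eqref{eq:kde} and Chebyshev's inequality give
\begin{equation}\label{eq:gram}
\langle\phi_j,\phi_l\rangle_n=\int\omega\phi_j\phi_l\,d\mu_n+O_P(\zeta)=\delta_{jl}+O_P(\zeta).
\end{equation}
Also $\|\phi_j\|_*\le C_j$. By Lemma~\ref{lem:res} and the min-max principle on $V$, we get $\hat\lambda_r\le\lambda_r+O_P(\zeta)$.

Let $j_0>r$ be a constant, chosen below. Write $u_i=\sum_{j\le j_0}z_j\phi_j+v$ with $\langle v,\phi_j\rangle_n=0$ for all $j\le j_0$. By \eqref{eq:gram}, $z_j=\langle u_i,\phi_j\rangle_n+O_P(\zeta)=O_P(1)$. Lemma~\ref{lem:res} gives $(\hat\lambda_i-\lambda_j)\langle\phi_j,u_i\rangle_n=O_P(\zeta)$. The spectral gap then shows that $z_j=O_P(\zeta)$ for $r<j\le j_0$.

It remains to bound $v$. By \eqref{eq:rough} and the second claim of Lemma~\ref{lem:res}, $\int\phi_jPv\,d\nu=o_P(1)\|v\|_*$ for $j\le j_0$. Hence $\|Pv\|^2\le\lambda_{j_0+1}^{-1}\|\nabla Pv\|^2+o_P(1)\|v\|_*^2$. Lemma~\ref{lem:ext}(c) now gives
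\[
\|v\|_n^2\le\big(C/\lambda_{j_0+1}+o_P(1)\big)\|v\|_*^2 ,
\]
where $C$ does not depend on $j_0$. Choose $j_0$ so that $C(\lambda_r+2)/\lambda_{j_0+1}\le\frac14$ throughout $\cP_s$. Since $\cD_n(u_i,v)=\hat\lambda_i\|v\|_n^2$, with probability tending to one we have
\[
\tfrac12\|v\|_*^2\le\cD_n(v,v)-\hat\lambda_i\|v\|_n^2=-\sum_{j\le j_0}z_j\big(\cD_n(\phi_j,v)-\lambda_j\langle\phi_j,v\rangle_n\big)=O_P(\zeta)\|v\|_* .
\]
So $\psi_i=\sum_{j\le r}z_j\phi_j$ has the first property. The second follows from \eqref{eq:gram} and the orthonormality of the $u_i$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For $\phi=\phi_j$ with $j\le r$, we have $\|P\phi-\phi\|_1=O_P(\zeta)$.
\end{lemma}

\begin{proof}
For $i,l\in\{0,1\}$ let
\[
S_{il}(x)=\int k(x,y)a(y)\Big(\frac{y-x}h\Big)^i\Big(\frac{\phi(y)-\phi(x)}h\Big)^ld\mu_n(y).
\]
These functions are bounded on $M$, and $S_{00}\ge c$. By \eqref{eq:grad},
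\[
P\phi-\phi=h\,\frac{S_{01}}{S_{00}},\qquad \nabla P\phi=\frac{S_{11}}{S_{00}}-\frac{S_{10}S_{01}}{S_{00}^2}.
\]
In $S_{il}$, replace $a$ by $a_0$, then $\mu_n$ by $\mu$, and then the kernel by the geodesic average. By Cauchy--Schwarz with \eqref{eq:kde}, by \eqref{eq:samp} and by \eqref{eq:flat}, each replacement costs $O_P(\zeta)$ in $L^2(\mu)$. The result is
\[
\int_0^1\!\!\int_0^1\E\big[\sigma(x_h)\,\dot x(\beta h)^i\,\dot\phi(\beta'h)^l\big]\,d\beta\,d\beta' .
\]
If $i+l=1$ this is $O(h)$, because the integrand is odd in $Z$ at $h=0$. If $i=l$, the substitution $Z\mapsto-Z$ and \eqref{eq:sym} show that it is within $O(h^s)$ in $L^2(\mu)$ of its value at $h=0$. That value is $\sigma$ for $S_{00}$ and $\sigma\nabla\phi$ for $S_{11}$. Substituting these estimates proves the lemma.
\end{proof}

By Lemmas~\ref{lem:ext}(c), \ref{lem:vec} and~\ref{lem:smooth}, $\|Pu_i-\psi_i\|_1=O_P(\zeta)$ for each $i\le r$. In particular $B_{F_h}=I+O_P(\zeta)$. After whitening, $\|F_h-G\Phi\|_1=O_P(\zeta)$ for some matrix $G$. Lemma~\ref{lem:curv} gives $\cE(F_h)=O_P(\zeta^2)$, which is Theorem~\ref{thm:rate}. \qed

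\subsection{Proof of Theorem~\ref{thm:lower}}

All gradients in this proof are tangential. Let $\Phi_0$ be the map $\Phi$ for $\rho_0$, and let $\phi$ be its second coordinate. This function is smooth, and $|\nabla\phi|\ge c$ on some open set. Put $J=\lceil8\log_2T\rceil$ and $h=c_1J^{-1/d}$. For small $c_1$ the open set contains $J$ disjoint geodesic balls of radius $h$. Let $\chi_1,\dots,\chi_J$ be rescaled copies of a fixed smooth radial bump, supported in these balls. For $z\in\{0,1\}^J$ define
\[
g_z=h\sum_jz_j\chi_j,\qquad \rho_z=\rho_0+\gamma\dv(g_z\nabla\phi),\qquad \gamma^2=c_2\frac{\log T}n .
\]
The perturbation integrates to zero. Its supremum norm is at most $C\gamma$ and its $C^s$ norm is at most $C\gamma h^{-s}$. The upper bound on $T$ gives $\gamma\le C\sqrt{c_2}\,h^s$. So $\rho_z\in\cP_s$ for small $c_2$; the gap is preserved by the min-max principle. By the Varshamov--Gilbert lemma \citep{tsy}, there are $T$ vectors $z$ with pairwise Hamming distances at least $J/8$. They define our $T$ densities.

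\textbf{Separation.} Take two of them, $\rho=\rho_z$ and $\rho'=\rho_{z'}$, with operators $\cL,\cL'$ and eigenspaces $V,V'$. Suppose that an embedding has $\cE_M\le e^2\le1$ under both. We show that $e\ge c\gamma$ if $T_0$ is large.

By Lemma~\ref{lem:curv}, each element of $V$ of bounded norm is within $Ce$ of $V'$ in $H^1(M)$, and conversely. Changing $\rho_0$ to $\rho$ multiplies every Rayleigh quotient by $1+O(\gamma)$, so $\cE_M(\Phi_0)\le C\gamma$ under $\rho$. Hence there are $\psi\in V$ and $\psi'\in V'$ with
\[
\|\psi-\phi\|_{H^1}\le C\sqrt\gamma,\qquad \|\psi-\psi'\|_{H^1}\le Ce .
\]
Since $\cL\psi\in V$ and $\cL'\psi'\in V'$, some $f\in V$ satisfies $\|\cL\psi-\cL'\psi'-f\|\le Ce$. As $\|\nabla f\|\le C\|f\|$,
\[
\int\rho\,(\cL\psi-\cL'\psi')f=\int\rho\,\nabla\psi\cdot\nabla f-\int\rho'\,\nabla\psi'\cdot\nabla f+O(\gamma)\|f\|=O(e+\gamma)\|f\| .
\]
It follows that $\|f\|\le C(e+\gamma)$, and so $\|\cL\psi-\cL'\psi'\|\le C(e+\gamma)$.

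The function $g=g_z-g_{z'}$ satisfies $|g|\le Ch$, $|\nabla g|\le C$ and $\int(\nabla g\cdot\nabla\phi)^2\ge cJh^d\ge c$. On one hand,
\[
\int(\rho-\rho')\nabla\psi\cdot\nabla g=\gamma\int(\nabla g\cdot\nabla\phi+g\Delta\phi)\,\nabla\psi\cdot\nabla g\ge\gamma\,(c-Ch-C\sqrt\gamma).
\]
On the other hand, the same integral equals
\[
\int(\rho\,\cL\psi-\rho'\cL'\psi')\,g-\int\rho'\,\nabla(\psi-\psi')\cdot\nabla g\ \le\ Ch(e+\gamma)+Ce .
\]
For large $T_0$ both $h$ and $\gamma$ are small, and therefore $e\ge c\gamma$.

\textbf{Testing.} For a suitable $c$, an embedding can thus have $\cE_M<c\gamma^2$ under at most one of the $T$ densities. The Kullback--Leibler divergence between any two of the $n$-sample laws is at most $Cn\gamma^2=Cc_2\log T$. By Fano's inequality, the probability in the theorem is at least $1-Cc_2-\log2/\log T$. This is at least $\frac12$ for small $c_2$ and large $T_0$. \qed

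\subsection{Proof of Corollary~\ref{cor:adapt}}

The grid contains a value $h$ within a factor two of $n^{-1/(2s+d)}$. On $\Omega$, its degree $N(h)$ is comparable to $n^{2s/(2s+d)}$, so $h\in\cH$ for large $n$. Apply Theorem~\ref{thm:rate} at this $h$, and Theorem~\ref{thm:graph} with $\varepsilon=1$. The remainder $O(\log^2n/n)$ is negligible. For the lower bound, apply Theorem~\ref{thm:lower} with sample size $n+m$ and the largest permitted $T$. \qed

\section{Proofs of results in Section~\ref{sec:unknown}}\label{app:B}

\subsection{Proof of Corollary~\ref{cor:alpha}}

We may assume $s<3$. On $\Omega$, $nb^{d+4}$ is comparable to $\log^{10}n$. So $b$ lies in a deterministic set of bounded size. Let $q_b=(2\pi b^2)^{-d/2}Q_b/n$. Carrying the expansion behind \eqref{eq:flat} one order further gives
\[
\E q_b(x)=\rho(x)+b^2\tilde\rho(x)+O(b^s)
\]
for deterministic $b$, with a bounded function $\tilde\rho$ that does not depend on $b$. By Bernstein's inequality and a union bound, $q_b$ and $q_{\sqrt2b}$ are within $O_P(\sqrt{\log n/(nb^d)})$ of their means at all validation points, for all the possible values of $b$. Now $(\rho+b^2\tilde\rho)^2/(\rho+2b^2\tilde\rho)=\rho+O(b^4)$, and $w_i$ is proportional to $(q_b^2/q_{\sqrt2b})(Y_i)^{1-2\alpha}$. Hence
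\[
\eta^2=O_P\Big(b^{2s}+\frac{\log n}{nb^d}\Big)=O_P\Big(\frac{n^{-4/(d+4)}}{\log n}\Big),
\]
where we used $s>2$ and $10d/(d+4)\ge2$. Theorem~\ref{thm:weights} and Lemma~\ref{lem:reg}, with $\varepsilon=(\log n)^{-1/2}$ and $\delta=1/n$, give the inequality. The rate follows from Theorem~\ref{thm:rate} with $s=2$, as in Corollary~\ref{cor:adapt}. \qed

\subsection{Proof of Corollary~\ref{cor:tangent}}

Let $\hat\cT_M$ be the score computed with the true projections $\Pi_i$. The proof of Lemma~\ref{lem:reg}, applied to the entries of $\nabla_MF$, shows that the $F_h$ are also regular when $\nabla$ and $\cE$ are replaced by $\nabla_M$ and $\cE_M$. The argument of Appendix~\ref{app:general} then gives \eqref{eq:dev} for $\hat\cT_M$ and $\cE_M$. Using $\delta/2$ for each, we may assume that both versions of \eqref{eq:dev} hold. The ambient version and $\cE(F_h)\le C$ give $\hat\cT(F_h)\le C$ for all $h\in\cH$.

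Let $\theta=\max_i\|\hat\Pi_i-\Pi_i\|_{\mathrm{op}}$. At each validation point, $\pm\nabla F(\hat\Pi_i-\Pi_i)\nabla F^T\preceq\theta\,\nabla F\nabla F^T$. So the score used by the modified algorithm differs from $\hat\cT_M(F_h)$ by at most $\theta\hat\cT(F_h)\le C\theta$. The comparison that follows \eqref{eq:dev} completes the proof. \qed

\end{document}
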